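\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\SaC}{\texttt{SaC}}
\newcommand{\RaC}{\texttt{RaC}}

\title{Parametric maximum closure on forests by quicksort with contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parametric \emph{Maximum Closure Problem}, each vertex $i$ of a precedence graph is worth $p_i-\lambda w_i$, with $w_i>0$, and a most valuable closed set is sought for every $\lambda$. Dose, Furini and Locatelli showed that, on an arbitrarily oriented forest with $n$ vertices, the sequence of closure layers describing these sets can be computed in $\bigO(n\log n)$ time. We give a short proof of this theorem which manipulates no piecewise linear functions and uses no heaps or search trees. The algorithm (\emph{Split-and-Contract}, \SaC) is a version of quicksort. Its pivot is the median profit-to-weight ratio of certain sets of one or two vertices, and each of these sets removes a vertex from one side of the split. The only outside result used is linear-time median selection. With unit-cost arithmetic, the proof gives $\bigO(n)$ space and the sharper time bound $\bigO(n\log(k+1))$, where $k\le n$ is the number of layers.
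\end{abstract}

\section{Introduction}
The subject of this paper is the parametric \emph{Maximum Closure Problem} (MCP), which we define at once. An instance is a directed graph $G=(V,A)$ on $n$ vertices, in which vertex $i$ has an integer profit $p_i$ of either sign and an integer weight $w_i>0$. A set $S\subseteq V$ is \emph{closed}, or a \emph{closure}, if $i\in S$ and $(i,j)\in A$ imply $j\in S$. Write $P(S)$ and $W(S)$ for the total profit and weight of $S$, and put
\[
c_\lambda(S):=P(S)-\lambda W(S),\qquad
\varphi(\lambda):=\max\{c_\lambda(S): S\text{ closed}\}.
\]
A closure attaining the maximum is \emph{optimal at $\lambda$}. The following classical fact describes the optimal closures by one number per vertex.

\begin{observation}\label{obs:nested}
There are real numbers $\theta_v$, $v\in V$, such that for every $\lambda$ the smallest and the largest closure optimal at $\lambda$ are, respectively,
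\[
V_{>\lambda}:=\{v:\theta_v>\lambda\}\qquad\text{and}\qquad V_{\ge\lambda}:=\{v:\theta_v\ge\lambda\}.
\]
\end{observation}
\begin{proof}
Let $S$ be optimal at $\lambda$ and $T$ at $\mu<\lambda$. Since $S\cap T$ and $S\cup T$ are closed, $c_\lambda(S\setminus T)\ge0\ge c_\mu(S\setminus T)$. Weights are positive, so $S\subseteq T$. Let $\theta_v$ be the supremum of the values $\lambda$ at which some optimal closure contains $v$. It is finite, since only $\emptyset$ is optimal near $+\infty$ and only $V$ near $-\infty$. Every closure optimal at $\lambda$ then lies between $V_{>\lambda}$ and $V_{\ge\lambda}$. These two sets are therefore the unique optima just above and just below $\lambda$, and by continuity both are optimal at $\lambda$.
\end{proof}

\begin{definition}
The number $\theta_v$ is the \emph{threshold} of $v$. Let $\lambda_1>\dots>\lambda_k$ be the distinct thresholds. The sets $\mathcal I_r:=\{v:\theta_v=\lambda_r\}$, $r=1,\dots,k$, form the \emph{optimal sequence of closure layers}.
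\end{definition}

The numbers $\lambda_r$ are the breakpoints of $\varphi$, and the task is to list the pairs $(\mathcal I_r,\lambda_r)$ in order. We assume throughout that $G$ is a \emph{directed forest}, that is, a forest whose edges are oriented arbitrarily. Arithmetic operations and comparisons take unit time, and a number takes unit space.

\subsection{Related work}
On general graphs the MCP is a minimum cut problem~\cite{Picard}, and parametric flow algorithms find all the layers~\cite{GGT,H08}. For directed forests, Dose, Furini and Locatelli~\cite{DFL}, whose terminology we adopt, obtain $\bigO(n\log n)$ time and space with their Rake-and-Compress algorithm (\RaC). They also give a quadratic algorithm that contracts arcs known to lie inside a layer. Contractions of this kind go back to the pooling of adjacent violators on a chain~\cite{Ayer}, and are standard on trees whose arcs all point towards the root or all away from it~\cite{Horn,PX}.

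The $\bigO(n\log n)$ bound can also be derived from the literature on isotonic regression. The threshold vector minimizes $\sum_v(w_vx_v^2/2-p_vx_v)$ subject to $x_i\le x_j$ for $(i,j)\in A$; see Hochbaum and Queyranne~\cite{HQ}. If the constraints are replaced by sufficiently steep one-sided linear penalties, this becomes a problem that Kolmogorov, Pock and Rol\'inek~\cite[Section~4.2]{KPR} solve on trees in $\bigO(n\log n)$ time, by passing piecewise linear messages stored in mergeable double-ended heaps. This is the simplest earlier proof we know.

Our method draws on two other ideas. The first is to solve the problem at one value of $\lambda$ and recurse on the two sides; see, e.g., \cite{HQ,Stout}. For quadratic costs on trees, the bound recorded for this approach in \cite[Section~1.1]{KPR} is $\bigO(n^2)$. The second is prune-and-search. Here the closest work is that of Carlson and Eppstein~\cite[Section~3]{CE}, who improve on Klau et al.~\cite{Klau}. They find a single maximum-ratio rooted subtree in linear time by testing a median of vertex ratios and then deleting or merging vertices. Pruning on both sides of a median pivot, and the output-sensitive analysis that goes with it, come from the convex hull algorithms of Kirkpatrick and Seidel~\cite{KS} and of Chan, Snoeyink and Yap~\cite{CSY}. The abundance of vertices of degree at most two is also the basis of tree contraction~\cite{MR}, and hence of \RaC.

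\subsection{Statement of contributions}
In Section~\ref{sec:sac} we prove that the optimal sequence of closure layers of a directed forest can be computed deterministically in $\bigO(n\log(k+1))$ time and $\bigO(n)$ space (Theorem~\ref{thm:main}). Since $k\le n$, this contains the main result of~\cite{DFL}. The one result we use without proof is that an element of given rank among $q$ numbers can be found in $\bigO(q)$ time~\cite{BFPRT}.

The obstacle to running quicksort on the thresholds is that they are unknown, so a balanced pivot is not at hand. The new point is that balance is unnecessary if the pivot is chosen among the ratios of sets with at most one entering and one leaving arc. When such a set falls on the side of the pivot opposite to its own ratio, one of these arcs can be contracted. Thus each side shrinks, either by the split or by contractions. Section~\ref{sec:comparison} compares this proof with the earlier ones.

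\section{Split-and-Contract (\SaC) algorithm for directed forests}\label{sec:sac}

\subsection{Notation and definitions}
The sets $V_{<\lambda}$ and $V_{=\lambda}$ are defined in the same way as $V_{>\lambda}$. The \emph{ratio} of a nonempty set $X$ is $\rho(X):=P(X)/W(X)$. An arc $(i,j)$ \emph{enters} $X$ if $i\notin X$ and $j\in X$, and \emph{leaves} $X$ if $i\in X$ and $j\notin X$. Degrees ignore orientation. Every arc $(i,j)$ satisfies $\theta_i\le\theta_j$, because $V_{\ge\theta_i}$ is closed.

\begin{definition}
An arc $(i,j)$ is \emph{flat} if $\theta_i=\theta_j$. A \emph{piece} is a nonempty set of vertices with at most one entering arc and at most one leaving arc.
\end{definition}

To \emph{contract} an arc is to delete it and identify its ends, adding their profits and their weights. Contracting $t$ arcs of a directed forest gives a directed forest with exactly $t$ fewer vertices.

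\begin{remark}[Duality]\label{rem:dual}
Reverse all arcs and negate all profits. The closures of this \emph{dual} instance are the sets $V\setminus S$ with $S$ closed in $G$, and the dual value of $V\setminus S$ at $-\lambda$ is $c_\lambda(S)-c_\lambda(V)$. Hence thresholds, like ratios, change sign, while entering and leaving arcs are exchanged. It therefore suffices to prove the statements below for $V_{>\lambda}$; those for $V_{<\lambda}$ follow.
\end{remark}

\subsection{Main algorithm}
The algorithm rests on four propositions. The first two are standard: a split takes linear time, and its sides can be solved separately.

\begin{proposition}\label{prop:split}
Given $\lambda$, the sets $V_{>\lambda}$ and $V_{<\lambda}$ can be computed in $\bigO(n)$ time.
\end{proposition}
\begin{proof}
We seek the smallest optimal closure $S$ for the vertex values $c_v=p_v-\lambda w_v$. Take a vertex $u$ of degree at most one.
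\begin{itemize}
\item If $c_u>0$, then $u\in S$ if and only if every arc $(u,v)$ has $v\in S$.
\item If $c_u\le0$, then $u\in S$ if and only if some arc $(v,u)$ has $v\in S$.
\end{itemize}
This rule either decides $u$ outright or ties it to its only neighbor $v$. In the second case add $c_u$ to $c_v$, and in both cases delete $u$. The rule extends every closure of the new forest to a closure of the old one, and changes all their values by the same constant. So $S\setminus\{u\}$ is the smallest optimal closure of the new forest. Repeat until no vertex remains, keeping a list of the vertices of degree at most one, and then apply the rules in reverse order.
\end{proof}

\begin{proposition}\label{prop:restrict}
Let $H$ be obtained from the subgraph induced by $V_{>\lambda}$, or by $V_{<\lambda}$, by contracting some flat arcs. The threshold in $H$ of each vertex equals the threshold in $G$ of the vertices it represents.
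\end{proposition}
\begin{proof}
Identify each vertex of $H$ with the set it represents. Since $V_{>\lambda}$ is closed, every closure of $H$ is a closure of $G$ with the same value. For each $\mu\ge\lambda$, the set $V_{>\mu}$ is a closure of $H$, because only flat arcs were contracted. It is the smallest closure optimal at $\mu$ in $G$, and hence also in $H$. These sets, the largest of which is all of $H$, determine the thresholds.
\end{proof}

The next proposition detects flat arcs. A piece has only one candidate arc in each direction, so for a piece it also tells us which arc is flat.

\begin{proposition}\label{prop:flat}
Let $X$ be nonempty. If $X\subseteq V_{>\lambda}$ and $\rho(X)\le\lambda$, then a flat arc enters $X$. If $X\subseteq V_{<\lambda}$ and $\rho(X)\ge\lambda$, then a flat arc leaves $X$.
\end{proposition}
\begin{proof}
Suppose that $X\subseteq V_{>\lambda}$ and that no flat arc enters $X$. Consider a nonempty set $Y=X\cap V_{=\mu}$, so that $\mu>\lambda$. An arc $(i,j)$ from $V_{\ge\mu}\setminus Y$ to $Y$ would satisfy $\mu\le\theta_i\le\theta_j=\mu$, and would thus be a flat arc entering $X$. Hence $V_{\ge\mu}\setminus Y$ is closed. As $V_{\ge\mu}$ is optimal at $\mu$, we get $c_\lambda(Y)>c_\mu(Y)\ge0$. Summing over these sets $Y$ gives $c_\lambda(X)>0$, that is, $\rho(X)>\lambda$.
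\end{proof}

\begin{proposition}\label{prop:pieces}
A family of at least $n/4$ disjoint pieces can be found in $\bigO(n)$ time.
\end{proposition}
\begin{proof}
Let $a$ vertices have degree at most one. Each of them is a piece. At most $a$ vertices have degree three or more, since every tree has average degree below two. The vertices of degree two form at most $2a$ maximal paths, since replacing each such path by an edge leaves a forest on at most $2a$ vertices.

Divide each of these paths into pairs of consecutive vertices, with at most one vertex left over, and let $s$ be the total number of pairs. A pair meets three consecutive arcs of the forest. Two of the three point in the same direction along the path, and the one or two vertices between them form a piece. We obtain $a+s$ disjoint pieces, and $n\le a+a+2a+2s\le4(a+s)$.
\end{proof}

Algorithm~\ref{alg:sac}, which we call \emph{Split-and-Contract} (\SaC), combines these facts. All of its notation refers to the forest of the current call. Each vertex carries a linked list of the input vertices it represents. A contraction concatenates two lists in constant time, and line~\ref{ln:out} prints the lists of the vertices in $V_{=\lambda}$. Appendix~\ref{app:run} shows a complete run.

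\begin{algorithm}[htbp]
\caption{\SaC$(G)$: list the closure layers of a directed forest in order}\label{alg:sac}
\begin{algorithmic}[1]
\State \textbf{if} $G$ has no vertices \textbf{then return}
\State Find $q\ge|V|/4$ disjoint pieces, and let $\lambda$ be the $\lceil q/2\rceil$-th smallest of their ratios
\State Compute the subgraphs $G^+$ and $G^-$ induced by $V_{>\lambda}$ and $V_{<\lambda}$
\For{each of the $q$ pieces $X$}
  \State \textbf{if} $X\subseteq V_{>\lambda}$ and $\rho(X)\le\lambda$ \textbf{then} mark the arc entering $X$
  \State \textbf{if} $X\subseteq V_{<\lambda}$ and $\rho(X)\ge\lambda$ \textbf{then} mark the arc leaving $X$
\EndFor
\State Contract the marked arcs in $G^+$ and $G^-$
\State \SaC$(G^+)$
\State \textbf{if} $V_{=\lambda}\ne\emptyset$ \textbf{then} output the layer $V_{=\lambda}$ with breakpoint $\lambda$\label{ln:out}
\State \SaC$(G^-)$
\end{algorithmic}
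\end{algorithm}

\subsection{Correctness and complexity of \SaC}

\begin{theorem}\label{thm:main}
On a directed forest with $n$ vertices, positive weights and $k$ closure layers, \SaC{} computes the optimal sequence of closure layers and the breakpoints in $\bigO(n\log(k+1))$ time and $\bigO(n)$ space. In particular, it runs in $\bigO(n\log n)$ time.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:flat}, each arc to be marked exists and is flat. In particular, both of its ends lie on the same side of the split as its piece.

Consider a call on $m\ge1$ vertices. At least $q/2\ge m/8$ of its pieces have ratio at most $\lambda$. Each of them contains either a vertex outside $V_{>\lambda}$ or the head of a marked arc of $G^+$. The pieces are disjoint, so these vertices and arcs are distinct. After the contractions, $G^+$ therefore has at most $7m/8$ vertices. The same holds for $G^-$, since at least $q/2$ pieces have ratio at least $\lambda$. By induction and Proposition~\ref{prop:restrict}, the two recursive calls list in order the layers above $\lambda$ and the layers below $\lambda$. This proves correctness.

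Apart from recursion and printing, the call takes $\bigO(m)$ time and space. This follows from Propositions~\ref{prop:split} and~\ref{prop:pieces} and linear-time selection, the contractions being done by one graph search along the marked arcs. Printing takes $\bigO(n)$ time over the whole run.

The nonempty calls at depth $d$ represent disjoint unions of layers of the input. Hence they have at most $n$ vertices in total, and there are at most $k$ of them, each with at most $(7/8)^dn$ vertices. Up to a constant factor, the running time is at most
\[
\sum_{d\ge0}\min\big\{n,\;k(7/8)^dn\big\}\le n\big(\lceil\log_{8/7}k\rceil+8\big).
\]
The calls in progress at any moment have at most $\sum_d(7/8)^dn=8n$ vertices, and the lists hold $n$ entries in all. This gives the space bound.
\end{proof}

\begin{remark}
The computation can be done exactly in integers. If the pivot is $\rho(X)$, multiply the values in Proposition~\ref{prop:split} by $W(X)$. Every sign test, including a comparison of two ratios, then concerns a number $P(Y)W(X)-P(X)W(Y)$ for some sets $X,Y$ of input vertices. Its absolute value is at most $2W(V)\sum_i|p_i|$.
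\end{remark}

\begin{remark}
The dependence on $k$ is optimal for algorithms whose sequence of layers is determined by the outcomes of their comparisons. Without arcs and with unit weights, each surjection $p\colon V\to\{1,\dots,k\}$ gives a different sequence of $k$ layers. There are at least $k!\,k^{n-k}\ge k^{n/2}$ surjections, so $\Omega(n\log k)$ comparisons are needed in the worst case.
\end{remark}

\section{A comparison between \SaC{} and earlier algorithms}\label{sec:comparison}
Both earlier proofs compute piecewise linear functions of $\lambda$ attached to subtrees, and then recover the thresholds in a second pass. \RaC{} builds a hierarchy of clusters with up to four functions each. Its analysis bounds the number of contraction rounds and the cost of merging breakpoint lists, the latter through Huffman merging, Kraft's inequality and a charging argument. The route through~\cite{KPR} is shorter. It still needs a recursion for the messages, an encoding of each message by its two extreme affine parts and its changes at the breakpoints, and a procedure that clips a message in this encoding. Its time bound is amortized and relies on a priority queue that can be merged and emptied from both ends, for which~\cite{KPR} proposes two Fibonacci heaps.

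\SaC{} needs none of these components. Each call looks at a single value of $\lambda$, and each subproblem is again a forest with two integers per vertex. The only data structures are arrays and lists, and the layers come out already sorted. The time bound follows from one count, namely that each side retains at most $7/8$ of the vertices. On the other hand, the algorithm of~\cite{KPR} solves a wider problem, since it allows finite penalties and piecewise quadratic costs. Our comparison concerns the proofs; we have not measured running times.

\section{Conclusion}
The closure layers of a directed forest can be found by quicksort, provided that the pivot is a median of ratios of pieces and that the flat arcs revealed by the split are contracted. This gives $\bigO(n\log(k+1))$ time and linear space.

Propositions~\ref{prop:restrict} and~\ref{prop:flat} hold on every precedence graph, whereas the fast split and the supply of pieces rely on the forest structure. It would be interesting to find a substitute for pieces on graphs of bounded treewidth, where a split can still be computed in linear time.

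\begin{thebibliography}{99}\small
\bibitem{Ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid and E.~Silverman. An empirical distribution function for sampling with incomplete information. \emph{Ann. Math. Statist.} 26 (1955), 641--647.
\bibitem{BFPRT} M.~Blum, R.~W. Floyd, V.~Pratt, R.~L. Rivest and R.~E. Tarjan. Time bounds for selection. \emph{J. Comput. System Sci.} 7 (1973), 448--461.
\bibitem{CE} J.~Carlson and D.~Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. In \emph{Proc. SWAT 2006}, 400--410. arXiv:cs/0503023.
\bibitem{CSY} T.~M. Chan, J.~Snoeyink and C.-K. Yap. Primal dividing and dual pruning: output-sensitive construction of four-dimensional polytopes and three-dimensional Voronoi diagrams. \emph{Discrete Comput. Geom.} 18 (1997), 433--454.
\bibitem{DFL} V.~Dose, F.~Furini and M.~Locatelli. Parametric maximum closure on precedence forests. arXiv preprint, June 2026.
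\bibitem{GGT} G.~Gallo, M.~D. Grigoriadis and R.~E. Tarjan. A fast parametric maximum flow algorithm and applications. \emph{SIAM J. Comput.} 18 (1989), 30--55.
\bibitem{H08} D.~S. Hochbaum. The pseudoflow algorithm: a new algorithm for the maximum-flow problem. \emph{Oper. Res.} 56 (2008), 992--1009.
\bibitem{HQ} D.~S. Hochbaum and M.~Queyranne. Minimizing a convex cost closure set. \emph{SIAM J. Discrete Math.} 16 (2003), 192--207.
\bibitem{Horn} W.~A. Horn. Single-machine job sequencing with treelike precedence ordering and linear delay penalties. \emph{SIAM J. Appl. Math.} 23 (1972), 189--202.
\bibitem{KS} D.~G. Kirkpatrick and R.~Seidel. The ultimate planar convex hull algorithm? \emph{SIAM J. Comput.} 15 (1986), 287--299.
\bibitem{Klau} G.~W. Klau, I.~Ljubi\'c, P.~Mutzel, U.~Pferschy and R.~Weiskircher. The fractional prize-collecting Steiner tree problem on trees. In \emph{Proc. ESA 2003}, 691--702.
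\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rol\'inek. Total variation on a tree. \emph{SIAM J. Imaging Sci.} 9 (2016), 605--636. arXiv:1502.07770.
\bibitem{MR} G.~L. Miller and J.~H. Reif. Parallel tree contraction and its application. In \emph{Proc. FOCS 1985}, 478--489.
\bibitem{PX} P.~M. Pardalos and G.~Xue. Algorithms for a class of isotonic regression problems. \emph{Algorithmica} 23 (1999), 211--222.
\bibitem{Picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22 (1976), 1268--1272.
\bibitem{Stout} Q.~F. Stout. Isotonic regression via partitioning. \emph{Algorithmica} 66 (2013), 93--112.
\end{thebibliography}

\appendix
\section{Execution of \SaC}\label{app:run}
We use the seven-vertex example of~\cite{DFL}. Its arcs are $(4,1)$, $(4,2)$, $(6,3)$, $(6,4)$, $(7,4)$ and $(7,5)$, and
\[
p=(2,-2,-2,-1,2,4,5),\qquad w=(1,1,1,1,1,3,1).
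\]
A contracted vertex is named by the input vertices it represents, so that $24$ stands for $\{2,4\}$. In this run every chosen piece is a single vertex, and each call below is made by the preceding one.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cllcl}
\toprule
Call & Vertices & Pieces (ratios) & Pivot & Outcome\\
\midrule
1 & $1,\dots,7$ & $1\,(2),\ 2\,(-2),\ 3\,(-2),\ 5\,(2)$ & $-2$ & all above; contract $(4,2)$, $(6,3)$\\
2 & $1,5,7,24,36$ & $1\,(2),\ 5\,(2),\ 36\,(\frac12)$ & $2$ & layer $\{1,5\}$; the rest below\\
3 & $7,24,36$ & $7\,(5),\ 36\,(\frac12)$ & $\frac12$ & layer $\{3,6\}$; the rest above\\
4 & $7,24$ & $7\,(5),\ 24\,(-\frac32)$ & $-\frac32$ & all above; contract $(7,24)$\\
5 & $247$ & $247\,(\frac23)$ & $\frac23$ & layer $\{2,4,7\}$\\
\bottomrule
\end{tabular}
\end{center}

In calls 1 and 4 the pivot separates nothing, and all the progress comes from contractions. Call 3 prints its layer after calls 4 and 5 have returned. The output is $\{1,5\}$, $\{2,4,7\}$, $\{3,6\}$, with breakpoints $2$, $2/3$ and $1/2$.

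\end{document}
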